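# A short proof of the local saddle point theorem for transformed Lagrangians

Claude

*Autonomous unpublished manuscript*

**Abstract** Li, Wang, Liang and Pardalos showed that suitable increasing transformations of the objective and constraints of a smooth nonconvex problem produce a Lagrangian with a local saddle point. Their theorem concerns a feasible point near which the underlying set is convex and at which first-order and second-order sufficient conditions hold. We give a direct proof that uses one compactness argument and one Taylor expansion. The idea is to include the first-order term of the Lagrangian in the penalty of the classical Finsler–Debreu argument. The proof needs curvature assumptions on the transformations at one point only. It also yields quadratic growth and a sufficient bound on the curvature required.

**Keywords** Nonconvex optimization · Local saddle point · Convexification · Finsler–Debreu lemma

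## 1 Introduction

Let $f_0,\dots,f_m:R^n\to R$ be twice continuously differentiable and let $X\subseteq R^n$ be nonempty. This paper deals with the problem

$$
(P):\quad \min f_0(x)\quad \text{s.t. } f_i(x)\le b_i,\ i=1,\dots,m,\quad x\in X,
$$

whose Lagrangian is

$$
L(x,\lambda)=f_0(x)+\sum_{i=1}^m\lambda_i[f_i(x)-b_i],\qquad \lambda\ge0 .
$$

A pair $(x^*,\lambda^*)\in X\times R^m_+$ is a local saddle point of $L$ if, for some neighborhood $U$ of $x^*$,

$$
L(x^*,\lambda)\le L(x^*,\lambda^*)\le L(x,\lambda^*)\quad\text{for all } x\in X\cap U,\ \lambda\ge0. \tag{1.1}
$$

Without convexity, even a strict local solution of (P) need not belong to such a pair.

The remedy of modifying the Lagrangian goes back to Arrow and Hurwicz [1]. Li [2] raised the objective and the constraints to a large power $p$, and Xu [3] weakened the hypotheses and showed that transforming the constraints is enough. Local convexity of the $p$-power Lagrangian was established by Li and Sun [4] and reproved in [5]. Li, Wang, Liang and Pardalos [6] then treated a general class of transformations. Their main theorem [6, Theorem 3.1] allows $x^*$ to lie on the boundary of a locally convex set $X$. Related results for augmented Lagrangians with a convex set constraint were obtained by Dolgopolik [7, 8].

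When $x^*$ is interior to $X$, there is a short classical route. By the lemma of Finsler [9] and Debreu [10], a quadratic form that is positive definite on the kernel of a matrix $A$ becomes positive definite after a large multiple of $\|Ad\|^2$ is added. On the boundary this is not enough: the gradient of the Lagrangian need not vanish, and the transformed Hessian can stay indefinite for all large $p$ (Example 5.1).

The proof in [6], the only one of the full theorem that we know, argues by contradiction. It lets $p\to\infty$ and $x\to x^*$ together, extracts a limiting direction, and excludes three possibilities for that direction. One could also assemble a proof from two standard results: the version of Finsler's lemma for closed cones (see Hestenes [11]) and the second-order sufficient condition for a minimum on a convex set. Each of these rests on a compactness argument of its own.

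Our purpose is to prove the theorem with a single such argument and no auxiliary result. Write $x=x^*+td$ with $\|d\|=1$, and divide the Taylor expansion of the transformed Lagrangian by $t^2/2$. The first-order term is nonnegative and carries the large factor $2/t$. It therefore behaves like the terms created by the transformation, which are nonnegative and carry factors that grow with $p$. We collect all these terms in one penalty function and bound one quotient. The quotient device is Debreu's [10], and for interior points our proof reduces to the classical one. What we add is the choice of penalty, which covers boundary points with no further argument.

Section 2 describes the transformations, and Sect. 3 proves the local saddle point theorem. Section 4 obtains the convexification results of [6] from the same inequality. Two examples are worked out in Sect. 5, and Sect. 6 concludes.

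## 2 The class of transformations

Fix $x^*\in X$ and put $y_i=f_i(x^*)$ and $a_i=\nabla f_i(x^*)$ for $i=0,\dots,m$. For each $p>0$, let $\psi_{0p},\dots,\psi_{mp}$ be real functions of one variable with the following properties.

1. $\psi_{ip}$ is strictly increasing on a set that contains $f_i(X)$ and, if $i\ge1$, also $b_i$.
2. $\psi_{ip}$ is twice continuously differentiable near $y_i$, and $\psi'_{ip}(y_i)>0$. We write $r_{ip}=\psi''_{ip}(y_i)/\psi'_{ip}(y_i)$.
3. There is a constant $\kappa$ such that $r_{0p}\ge-\kappa$ for all large $p$.
4. $r_{ip}\to+\infty$ as $p\to+\infty$, for $i=1,\dots,m$.

Every family admitted in [6] has these properties. There, the conditions on $\psi''_{ip}/\psi'_{ip}$ are imposed at $f_i(x)$ for all $x\in X$ near $x^*$, whereas we use only $x=x^*$.

By property 1, Problem (P) is equivalent to

$$
(EP):\quad \min \psi_{0p}(f_0(x))\quad\text{s.t. } \psi_{ip}(f_i(x))\le\psi_{ip}(b_i),\ i=1,\dots,m,\quad x\in X,
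$$

which has the Lagrangian

$$
L_p(x,\mu)=\psi_{0p}(f_0(x))+\sum_{i=1}^m\mu_i[\psi_{ip}(f_i(x))-\psi_{ip}(b_i)]. \tag{2.1}
$$

Given $\lambda^*\in R^m_+$, set

$$
J=\{i:\lambda_i^*>0\},\qquad g=\nabla_xL(x^*,\lambda^*)=a_0+\sum_{i\in J}\lambda_i^*a_i,\qquad H=\nabla_x^2L(x^*,\lambda^*).
$$

Define the multiplier $\mu_p^*\in R^m_+$ as in [6], and normalize the Lagrangian:

$$
\mu^*_{ip}=\lambda_i^*\,\frac{\psi'_{0p}(y_0)}{\psi'_{ip}(y_i)},\qquad F_p(x)=\frac{L_p(x,\mu_p^*)}{\psi'_{0p}(y_0)}. \tag{2.2}
$$

The function $F_p$ is twice continuously differentiable near $x^*$, and the chain rule gives

$$
\nabla F_p(x^*)=g,\qquad H_p:=\nabla^2F_p(x^*)=H+r_{0p}\,a_0a_0^T+\sum_{i\in J}\lambda_i^*r_{ip}\,a_ia_i^T. \tag{2.3}
$$

## 3 Local saddle point theorem

**Definition 3.1** The tangent cone $T(x^*)$ of $X$ at $x^*$ consists of all limits $\lim_k s_k(x_k-x^*)$ with $s_k>0$, $x_k\in X$ and $x_k\to x^*$. It is a closed cone.

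**Definition 3.2** The set $X$ is locally convex near $x^*$ if $X\cap V$ is convex for some neighborhood $V$ of $x^*$.

In that case $x-x^*\in T(x^*)$ for every $x\in X\cap V$: take $x_k=x^*+(x-x^*)/k$ and $s_k=k$.

The first-order conditions are

$$
g^Td\ge0\ \text{ for all } d\in T(x^*),\qquad \sum_{i=1}^m\lambda_i^*(y_i-b_i)=0, \tag{3.1}
$$

and the second-order condition involves the subspace

$$
N(x^*)=\{d\in R^n: a_0^Td=0 \text{ and } a_i^Td=0 \text{ for } i\in J\}.
$$

**Theorem 3.1** *Let $x^*$ be feasible for (P), let $X$ be locally convex near $x^*$, and let the transformations have properties 1–4. Suppose that $\lambda^*\in R^m_+$ satisfies (3.1) and that $d^THd>0$ for every nonzero $d\in T(x^*)\cap N(x^*)$. Then there are $p_1$ and $\varepsilon>0$ such that, for each $p\ge p_1$, some neighborhood $U_p$ of $x^*$ satisfies*

$$
L_p(x^*,\mu)\le L_p(x^*,\mu_p^*)\le L_p(x,\mu_p^*)-\varepsilon\,\psi'_{0p}(y_0)\|x-x^*\|^2 \tag{3.2}
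$$

*for all $x\in X\cap U_p$ and $\mu\ge0$. In particular, $(x^*,\mu_p^*)$ is a local saddle point of $L_p$.*

This contains [6, Theorem 3.1], whose additional hypothesis $J\ne\emptyset$ is not needed. As in [6, (3.9)], the neighborhood may depend on $p$.

*Proof* By feasibility and (3.1), $y_i\le b_i$ for $i=1,\dots,m$, with equality for $i\in J$. Also $\mu^*_{ip}=0$ for $i\notin J$. Hence $L_p(x^*,\mu)\le\psi_{0p}(y_0)=L_p(x^*,\mu_p^*)$ for all $\mu\ge 0$, which is the left inequality.

For the right inequality, define on the compact set $K=\{d\in T(x^*):\|d\|=1\}$ the functions

$$
q(d)=d^THd-\kappa(a_0^Td)^2,\qquad v(d)=g^Td+\sum_{i\in J}\lambda_i^*(a_i^Td)^2 .
$$

Every term of $v$ is nonnegative on $K$. If $v(d)=0$, then $g^Td=0$ and $a_i^Td=0$ for $i\in J$. Since $a_0=g-\sum_{i\in J}\lambda_i^*a_i$, it follows that $d\in N(x^*)$, and so $q(d)>0$.

Thus $v>0$ on the compact set $D=\{d\in K:q(d)\le0\}$, and we may choose $c>0$ larger than every value of $-q/v$ on $D$. Then $q+cv$ is positive on $D$ by this choice, and on $K\setminus D$ because $q>0$ there. So $q+cv\ge4\varepsilon$ on $K$ for some $\varepsilon>0$.

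Choose $p_1$ so that $r_{0p}\ge-\kappa$ and $r_{ip}\ge c$ for all $i\in J$ and $p\ge p_1$. For such $p$, (2.3) gives

$$
c\,g^Td+d^TH_pd\ \ge\ q(d)+cv(d)\ \ge\ 4\varepsilon\qquad\text{for all } d\in K. \tag{3.3}
$$

Now fix $p\ge p_1$. Let $x\in X\cap V$ with $0<t=\|x-x^*\|\le2/c$, and put $d=(x-x^*)/t\in K$. By Taylor's formula, $g^Td\ge0$ and (3.3),

$$
\frac{F_p(x)-F_p(x^*)}{t^2/2}=\frac2t\,g^Td+d^TH_pd+o(1)\ \ge\ 4\varepsilon+o(1),
$$

where $o(1)\to0$ as $t\to0$, uniformly in $d$. Hence $F_p(x)-F_p(x^*)\ge\varepsilon t^2$ for all $x\in X$ close enough to $x^*$. Multiplying by $\psi'_{0p}(y_0)$ gives the right inequality. ∎

**Remark 3.1** The proof shows how much curvature suffices. Put

$$
c_*=\max_{d\in D}\frac{-q(d)}{v(d)},
$$

with $c_*=0$ if $D$ is empty. Then $(x^*,\mu_p^*)$ is a local saddle point for every $p$ such that $r_{0p}\ge-\kappa$ and $r_{ip}>c_*$ for all $i\in J$.

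This bound cannot be lowered in the following situation. Suppose that $x^*$ is interior to $X$, $D\neq\emptyset$, $r_{0p}=-\kappa$, and $r_{ip}=r<c_*$ for all $i\in J$. Then $g=0$, and a maximizing $d$ gives $d^TH_pd=(r-c_*)v(d)<0$. So $(x^*,\mu_p^*)$ is not a local saddle point.

## 4 Convexification of the Lagrangian

We now suppose that $g=0$ and set

$$
M(x^*)=\{d\in R^n:a_i^Td=0\text{ for } i\in J\}.
$$

Local convexity of $X$ is not required in this section. The next two statements recover Theorem 4.1 and Corollaries 4.1–4.3 of [6].

**Theorem 4.1** *Let $x^*\in X$ and $\lambda^*\in R^m_+$, and let the transformations have properties 1–4. If $g=0$ and $H$ is positive definite on $M(x^*)$, then $\nabla_x^2L_p(x^*,\mu_p^*)$ is positive definite for all large $p$.*

*Proof* The derivation of (3.3) used only three facts about $K$: it is compact, $g^Td\ge0$ on $K$, and $d^THd>0$ on $K\cap N(x^*)$. Since $g=0$ and $N(x^*)\subseteq M(x^*)$, all three hold for the whole unit sphere. Then (3.3) says that $H_p$ is positive definite. ∎

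**Corollary 4.1** *Suppose in addition that $x^*$ is feasible and $\sum_i\lambda_i^*(y_i-b_i)=0$. For every large $p$ there is a ball $B_p$ centered at $x^*$ on which $x^*$ is the unique minimizer of $L_p(\cdot,\mu_p^*)$. The pair $(x^*,\mu_p^*)$ is a local saddle point, and $\mu_p^*$ maximizes $\theta_p(\mu)=\inf_{x\in B_p}L_p(x,\mu)$ over $\mu\ge0$, with value $L_p(x^*,\mu_p^*)$.*

*Proof* At $x^*$, the function $L_p(\cdot,\mu_p^*)$ has zero gradient and a positive definite Hessian, which gives $B_p$. The first paragraph of the proof of Theorem 3.1 still applies, so for $\mu\ge0$

$$
\theta_p(\mu)\le L_p(x^*,\mu)\le L_p(x^*,\mu_p^*)=\theta_p(\mu_p^*).
$$

The remaining assertions follow. ∎

**Remark 4.1** For $\psi_{ip}(y)=y^p$ with positive data, $r_{ip}=(p-1)/y_i$. For $\psi_{ip}(y)=e^{py}$, $r_{ip}=p$. Either may be used for the objective or the constraints, and $\psi_{0p}(y)=y$ may be used for the objective. The transformations of [2–4] are therefore included.

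## 5 Examples

In both examples $\psi_{0p}(y)=y$ and $\kappa=0$.

**Example 5.1** Consider

$$
\min\ x_1-x_2-x_1^2-x_2^2\quad\text{s.t. } x_2\le0,\quad x\in X=\{x\in R^2:x_1\ge0\}.
$$

Take $x^*=0$, $\lambda^*=1$ and $\psi_{1p}(y)=e^{py}$. Then $g=(1,0)^T$ and $N(x^*)=\{0\}$, so Theorem 3.1 applies. The matrix $H_p=\operatorname{diag}(-2,p-2)$ is never positive semidefinite, so convexification alone cannot give the saddle point.

On $K$ we have $q=-2$ and $v=d_1+d_2^2=1+d_1(1-d_1)\ge1$. Hence $c_*=2$, and $(x^*,\mu_p^*)$ is a local saddle point for all $p>2$. Without the term $g^Td=d_1$, the penalty $v$ would vanish at $d=(1,0)^T$, where $q<0$.

**Example 5.2** The following problem is Example 5.3 of [6]:

$$
\min\ 4-x_1x_2\quad\text{s.t. } x_1+4x_2\le1,\quad x\in[0,1]^2.
$$

Here $x^*=(1/2,1/8)^T$, $\lambda^*=1/8$ and $\psi_{1p}(y)=(1+y/p)^{p^2}$, and the value used in [6] is $p=3$. We find

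$$
r_{1p}=p-1,\qquad q(d)=-2d_1d_2,\qquad v(d)=\tfrac18(d_1+4d_2)^2 .
$$

Since $q+v=\frac18(d_1-4d_2)^2$, we have $c_*=1$. By Remark 3.1, $(x^*,\mu_p^*)$ is a local saddle point for every $p>2$ and for no $p<2$.

## 6 Conclusions

Once the first-order term is counted as part of the penalty, the local saddle point theorem of [6] follows from inequality (3.3) and Taylor's formula. The same inequality gives the convexification theorem. The constant $c_*$ provides a sufficient lower bound on the curvature of the transformations, which partly answers the question in [6, Sect. 6] of how large $p$ must be. Computing $c_*$ requires knowledge of $(x^*,\lambda^*)$, and we have not addressed how to estimate it in advance.

## References

1. Arrow, K.J., Hurwicz, L.: Reduction of constrained maxima to saddle-point problems. In: Neyman, J. (ed.) Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability, vol. V. University of California Press, Berkeley (1956)
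2. Li, D.: Zero duality gap for a class of nonconvex optimization problems. J. Optim. Theory Appl. **85**, 309–324 (1995)
3. Xu, Z.K.: Local saddle points and convexification for nonconvex optimization problems. J. Optim. Theory Appl. **94**, 739–746 (1997)
4. Li, D., Sun, X.L.: Local convexification of the Lagrangian function in nonconvex optimization. J. Optim. Theory Appl. **104**, 109–120 (2000)
5. A note on local convexity of the $p$-power Lagrangian function in nonconvex optimization. Indian J. Pure Appl. Math. **35**(1), 57–60 (2004)
6. Li, T., Wang, Y., Liang, Z., Pardalos, P.M.: Local saddle point and a class of convexification methods for nonconvex optimization problems. J. Glob. Optim. **38**, 405–419 (2007)
7. Dolgopolik, M.V.: Existence of augmented Lagrange multipliers: reduction to exact penalty functions and localization principle. arXiv:1802.03046
8. Dolgopolik, M.V.: Augmented Lagrangian functions for cone constrained optimization: the existence of global saddle points and exact penalty property. arXiv:1707.05747
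9. Finsler, P.: Über das Vorkommen definiter und semidefiniter Formen in Scharen quadratischer Formen. Comment. Math. Helv. **9**, 188–192 (1937)
10. Debreu, G.: Definite and semidefinite quadratic forms. Econometrica **20**, 295–300 (1952)
11. Hestenes, M.R.: Optimization Theory: The Finite Dimensional Case. Wiley, New York (1975)
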